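\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\lmin}{\lambda_{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\SetEndCharOfAlgoLine{}
\title{A short analysis of the spectral test for two clusters}
\author{Claude}
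\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph is $(2,\phi)$-clusterable if its vertices split into at most two sets, each inducing a subgraph of conductance at least $\phi$. Silwal and Tidor showed that, in the bounded degree model, $n^{1/2+O(\mu)}\cdot\mathrm{poly}(1/\epsilon,1/\phi,\log n)$ queries suffice to tell such graphs from those that are $\epsilon$-far from $(2,\mu\phi^2\epsilon^2)$-clusterable. We give a short proof of this theorem. One extremal partition replaces the structural lemma of Czumaj, Peng, and Sohler on which the earlier proofs rest, and a dimension count replaces the geometric case analysis. Apart from elementary linear algebra and probability, we quote only Cheeger's inequality. The proof also raises the rejection threshold from $\mu\phi^2\epsilon^2$ to $\mu\phi^2\epsilon$.
\end{abstract}

\section{Introduction}

This paper concerns the bounded degree model of graph property testing, due to Goldreich and Ron \cite{GR02}. A tester has access to a graph $G=(V,E)$ with $n$ vertices and maximum degree at most $d$, and one query reveals one entry of an adjacency list. The graph is \emph{$\epsilon$-far} from a property if it takes at least $\epsilon dn$ edge insertions and deletions to reach a graph of maximum degree at most $d$ that has the property.

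The properties we test are defined by conductance. Write $e(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$. A graph on a vertex set $C$ has \emph{conductance at least $\phi$} if $e(X,C\setminus X)\ge\phi d|X|$ for every $X\subseteq C$ with $|X|\le|C|/2$. We call $G$ \emph{$(k,\phi)$-clusterable} if $V$ is a disjoint union of at most $k$ sets, the clusters, each of which induces such a graph. The task is to accept $(k,\phi)$-clusterable graphs and to reject graphs that are $\epsilon$-far from $(k,\phi^*)$-clusterable, with $\phi^*$ as large as possible.

The case $k=1$ is expansion testing. Goldreich and Ron \cite{GR00} proposed counting collisions of random walks, and this approach was analyzed by Czumaj and Sohler \cite{CS}, Kale and Seshadhri \cite{KS}, and Nachmias and Shapira \cite{NS}. Czumaj, Peng, and Sohler \cite{CPS} treated general $k$, for clusters with sparse boundaries, with $\phi^*$ of order $\phi^2\epsilon^4/\log n$. The logarithm was removed by Chiplunkar, Kapralov, Khanna, Mousavifar, and Peres \cite{CKKMP} for every fixed $k$, and concurrently by Silwal and Tidor \cite{ST} for $k=2$. Both papers reach $\phi^*=\mu\phi^2\epsilon^2$ with $n^{1/2+O(\mu)}\cdot\mathrm{poly}(1/\epsilon,1/\phi,\log n)$ queries.

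The difficulty lies in soundness. Both proofs start from \cite[Lemma 4.5]{CPS}, which finds $k+1$ large sets with sparse boundaries in any graph that is far from clusterable. Chiplunkar et al.\ then prove that a random sample of vertices has a well-concentrated projection onto a subspace built from these sets. Silwal and Tidor instead find many pairs of vertices whose centered walk distributions are far from collinear. They treat nearly parallel and nearly opposite vectors separately, and join the two cases by convexity and pigeonhole arguments.

Our main result is a new proof of the theorem of Silwal and Tidor, with $\phi^*=\mu\phi^2\epsilon$. It needs neither the lemma of \cite{CPS}, nor concentration of a sampled subspace, nor the case analysis. We take a partition of $V$ that minimizes the number of cut edges minus a multiple of the number of separated pairs. Three of its parts suffice to show that no line through the origin passes close to almost all of the centered walk distributions. Sorting these vectors by length then produces the required pairs.

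Several ingredients come from elsewhere. The objective that we minimize is the constant Potts model of Traag, Van Dooren, and Nesterov \cite{TVN}, equivalently the LambdaCC objective of Veldt, Gleich, and Wirth \cite{VGW}. Merging and splitting the parts of an optimum are standard arguments in that literature. Repairing a graph by inserting leftover vertices into the edges of an expander appears in work of Peng and Shen \cite{PS}; see also \cite[Lemma 5]{LS} for the effect of subdivision on expansion. Projecting onto the eigenvectors with large eigenvalues is an idea of Kale and Seshadhri \cite{KS}, and Chiplunkar et al.\ apply it to a $(k+1)$-dimensional subspace. Our contribution is the soundness argument that combines these tools. The completeness argument is essentially known and is included to make the proof self-contained.

Section \ref{sec:algorithm} describes the tester and states the theorem. Completeness is proved in Section \ref{sec:completeness} and soundness in Section \ref{sec:soundness}.

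\subsection{Definitions}

Throughout, $n,d\ge2$ and $0<\epsilon,\phi\le1$. Norms are Euclidean, logarithms are natural, and $\lmin$ is the least eigenvalue of a symmetric matrix.

The lazy random walk on $G$ moves to each neighbor of the current vertex with probability $\frac1{2d}$ and otherwise stays where it is, so a step costs at most one query. Its transition matrix $\M$ is symmetric, has eigenvalues $1=\nu_1\ge\dots\ge\nu_n\ge0$, and satisfies
\begin{equation}\label{eq:energy}
\ip{\f}{(\I-\M)\f}=\frac1{2d}\sum_{xy\in E}\bigl(\f(x)-\f(y)\bigr)^2\qquad\text{for all }\f\in\mathbb R^V.
\end{equation}
Let $\One$ be the all-ones vector and $\One_u$ the indicator vector of a vertex $u$. For a walk length $t$ to be fixed below, put
\[
\p_u=\M^t\One_u,\qquad \q_u=\p_u-\tfrac1n\One,\qquad
\A_{u,v}=\begin{bmatrix}\norm{\q_u}^2&\ip{\q_u}{\q_v}\\ \ip{\q_u}{\q_v}&\norm{\q_v}^2\end{bmatrix}.
\]
Thus $\p_u$ is the distribution of the endpoint of a walk from $u$, and $\ip{\q_u}{\q_v}=\ip{\p_u}{\p_v}-\frac1n$.

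\subsection{Preliminary Results}

We use two textbook inequalities. For the first, see \cite{HLW} and add loops to make the graph $d$-regular.

\begin{proposition}[Cheeger's inequality]\label{prop:cheeger}
Let $H$ have maximum degree at most $d$ and conductance at least $\phi$. If the entries of $\f\in\mathbb R^{V(H)}$ sum to zero, then $\sum_{xy\in E(H)}(\f(x)-\f(y))^2\ge\frac12d\phi^2\norm{\f}^2$.
\end{proposition}

\begin{proposition}[Weyl's inequality]\label{prop:weyl}
If two symmetric $2\times2$ matrices differ by at most $\xi$ in each entry, then their least eigenvalues differ by at most $2\xi$.
\end{proposition}

We estimate inner products by the usual collision count, as in \cite{GR00,BFRSW}.

\begin{lemma}\label{lem:collision}
Let $\p,\p'$ be distributions on $V$ with $\norm{\p}^2,\norm{\p'}^2\le b$, and let $N\ge\sqrt n$. Independently draw $X_1,\dots,X_N$ from $\p$ and $Y_1,\dots,Y_N$ from $\p'$. Their \emph{collision rate} $Z=N^{-2}\,|\{(i,j):X_i=Y_j\}|$ satisfies, for every $\theta>0$,
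\[
\Pr\bigl[\,|Z-\ip{\p}{\p'}|>\theta b\,\bigr]\le\frac{3\sqrt n}{\theta^2N}.
\]
\end{lemma}

\begin{proof}
The mean of $Z$ is $\ip{\p}{\p'}\le b$. The events $X_i=Y_j$ and $X_{i'}=Y_{j'}$ are independent unless $i=i'$ or $j=j'$. Since $\p(x),\p'(x)\le\sqrt b$ and $b\ge1/n$,
\[
\operatorname{Var}Z\le\frac{\ip{\p}{\p'}}{N^2}+\frac1N\sum_x\p(x)\p'(x)\bigl(\p(x)+\p'(x)\bigr)
\le\frac b{N^2}+\frac{2b^{3/2}}N\le\frac{3b^2\sqrt n}N.
\]
Now apply Chebyshev's inequality.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

The tester is \textbf{Cluster-Test} from \cite{ST}, with both of its distribution testing subroutines implemented by collision rates.

\begin{algorithm}[H]
\For{$R$ rounds}{
Choose $u,v\in V$ independently and uniformly.\;
Run two batches of $N$ walks of length $t$ from $u$, and two more from $v$. Let $Z_{11}$ be the collision rate of the endpoints of the first two batches, $Z_{22}$ that of the last two, and $Z_{12}=Z_{21}$ that of the first and third.\;
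\emph{Norm test:} if $\max(Z_{11},Z_{22})>\sigma/2$, stop and reject.\;
\emph{Eigenvalue test:} let $\tilde\A=\bigl(Z_{ij}-\frac1n\bigr)_{i,j}$. If $\lmin(\tilde\A)>\Lambda$, stop and reject.\;
}
Accept.
\caption{$\textbf{Cluster-Test}(G,R,t,N,\sigma,\Lambda)$}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
Fix constants $a\ge40$ and $c\ge1200a$. Let $0<\mu\le\min(\frac1c,\frac1{3d})$, let $R\ge400/\epsilon^2$ be an integer, and set
\[
t=\left\lceil\frac{a\log n}{\phi^2}\right\rceil,\qquad \eta=\frac1{24R},\qquad \sigma=\frac{16}{\eta n},
\]
\[
\xi=\frac1{10^5\,n^{1+c\mu}},\qquad \Lambda=10\xi,\qquad N=\left\lceil\frac{3\sqrt n\,\sigma^2}{\eta\,\xi^2}\right\rceil.
\]
The following hold for every graph $G$ with $n$ vertices and maximum degree at most $d$.
\begin{enumerate}
\item If $G$ is $(2,\phi)$-clusterable, then \textbf{Cluster-Test} accepts with probability at least $\frac23$.
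\item If $G$ is $\epsilon$-far from $(2,\phi^*)$-clusterable for some $\phi^*\le\mu\phi^2\epsilon$, then \textbf{Cluster-Test} rejects with probability at least $\frac23$.
\end{enumerate}
The number of queries is at most $4NtR=O(n^{1/2+2c\mu}R^4\phi^{-2}\log n)$. For $R=\mathrm{poly}(1/\epsilon)$ this is $n^{1/2+O(\mu)}\cdot\mathrm{poly}(1/\epsilon,1/\phi,\log n)$.
\end{theorem}

Since $\epsilon^2\le\epsilon$, this gives all three conclusions of the Main Theorem of \cite{ST}. The parameters there correspond, up to rounding, to $R=10^{22}/\epsilon^4$, $a=64\max(c_{3.3},c_{3.5})$, $c=128c_{3.3}c_{3.10}$, and $\mu<1/c$. The constants $c_{3.3},c_{3.5},c_{3.10}$ are unspecified and may be enlarged, so we may assume that $a\ge40$ and $c\ge\max(1200a,3d)$.

Only our sample sizes differ. In \cite{ST}, $N$ comes from a quoted bound of $O(\sqrt b/\xi)$ samples for estimating an inner product to additive error $\xi$. That bound cannot hold in general, since for $b=1$ it would estimate the bias of a coin to within $\xi$ from $O(1/\xi)$ tosses. Using Lemma \ref{lem:collision} instead affects only the constant in $O(\mu)$ and the polynomial factor. The analysis needs just the following property of the estimates.

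\begin{definition}
Let $m_{u,v}=\max(\norm{\p_u}^2,\norm{\p_v}^2)$. A round is \emph{accurate} if
\begin{itemize}
\item its norm test passes when $m_{u,v}\le\sigma/4$ and rejects when $m_{u,v}>\sigma$, and
\item $\tilde\A$ is entrywise within $\xi$ of $\A_{u,v}$ when $m_{u,v}\le\sigma$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:accurate}
For every choice of $u$ and $v$, a round is accurate with probability at least $1-3\eta$.
\end{lemma}

\begin{proof}
Use Lemma \ref{lem:collision} with $b=\max(\sigma,m_{u,v})$ and $\theta=\xi/\sigma\le\frac14$. With probability at least $1-3\eta$, all three collision rates are within $\theta b$ of their means. If $m_{u,v}\le\sigma$, each error is then at most $\xi\le\sigma/4$. If $m_{u,v}>\sigma$, then $\max(Z_{11},Z_{22})\ge\frac34b>\sigma/2$.
\end{proof}

\section{Proof of Main Theorem}

\subsection{Completeness: accepting \texorpdfstring{$(2,\phi)$}{(2,phi)}-clusterable graphs}\label{sec:completeness}

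For a clusterable graph, $\M$ has at most two large eigenvalues. We deduce this from Cheeger's inequality as in \cite{CKKMP}, and pass to $\A_{u,v}$ by interlacing, a shortcut pointed out in \cite{ST}. The same fact bounds the norms of the walk distributions (compare \cite[Lemma 4.3]{CPS}).

\begin{lemma}\label{lem:yes}
If $G$ is $(2,\phi)$-clusterable, then $\sum_u\norm{\p_u}^2\le3$, and $\lmin(\A_{u,v})\le\xi$ for all $u,v$.
\end{lemma}

\begin{proof}
The vectors that sum to zero on each cluster form a subspace of codimension at most $2$. By Eq.~\eqref{eq:energy} and Proposition \ref{prop:cheeger}, applied to each cluster, they satisfy $\ip{\f}{\M\f}\le(1-\phi^2/4)\norm{\f}^2$. For $i\ge3$ the Courant--Fischer theorem therefore gives $\nu_i\le1-\phi^2/4$, and so $\nu_i^{2t}\le e^{-\phi^2t/2}\le n^{-20}$. In particular, $\sum_u\norm{\p_u}^2=\operatorname{tr}\M^{2t}\le3$.

If $u=v$, then $\A_{u,v}$ is singular. Otherwise it is a principal submatrix of $\M^{2t}-\frac1n\One\One^T$, whose eigenvalues are $\nu_2^{2t},\dots,\nu_n^{2t},0$. At most one of these exceeds $n^{-20}$, so $\lmin(\A_{u,v})\le n^{-20}$ by Cauchy interlacing. Finally, $n^{-20}\le2^{-18}n^{-2}\le\xi$, because $c\mu\le1$.
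\end{proof}

\begin{lemma}\label{lem:completeness}
Part 1 of Theorem \ref{thm:main} holds.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:yes} and Markov's inequality, $m_{u,v}>\sigma/4$ with probability at most $2\cdot\frac{3/n}{\sigma/4}=\frac32\eta$. An accurate round with $m_{u,v}\le\sigma/4$ passes the norm test. It also passes the eigenvalue test, since $\lmin(\tilde\A)\le\xi+2\xi<\Lambda$ by Proposition \ref{prop:weyl}. Hence the probability that some round rejects is at most $(\frac32\eta+3\eta)R<\frac13$.
\end{proof}

\subsection{Soundness: rejecting graphs \texorpdfstring{$\epsilon$}{epsilon}-far from \texorpdfstring{$(2,\phi^*)$}{(2,phi*)}-clusterable}\label{sec:soundness}

In this section $G$ satisfies the hypothesis of part 2 of Theorem \ref{thm:main}. Increasing $\phi^*$ preserves that hypothesis, so we take $\phi^*=\mu\phi^2\epsilon$. Set
\[
s=\frac{\epsilon n}6,\qquad h=3d\phi^*,\qquad \delta=18\mu\phi^2,\qquad \tau=\frac{(1-8\delta)^t}{3\sqrt n}.
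\]
The bound on $\mu$ gives $h\le1$ and $8\delta\le\frac12$. By an \emph{$h$-expander} we mean a graph of conductance at least $h/d$. The argument has three steps.
\begin{itemize}
\item Lemma \ref{lem:partition} finds a partition of $V$ whose parts are sparsely joined and in which no two parts cover almost everything. It uses the repair operation of Lemma \ref{lem:repair}.
\item Lemma \ref{lem:line} deduces that many vectors $\q_v$ are far from any given line through the origin.
\item Lemma \ref{lem:pairs} turns this into many pairs $(u,v)$ for which $\lmin(\A_{u,v})$ is large.
\end{itemize}

\begin{lemma}\label{lem:repair}
Let $H$ be an $h$-expander on a set $C$, and let $U$ be a set of fewer than $|C|$ new vertices. The vertices of $U$ can be used to subdivide distinct edges of $H$ so that the result is an $(h/3)$-expander on $C\cup U$.
\end{lemma}

\begin{proof}
Since $H$ is connected, it has a rooted spanning tree. Assign to each $x\in U$ its own non-root vertex $o(x)\in C$, and place $x$ on the edge from $o(x)$ to its parent.

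Consider a cut of the new graph with $\ell$ edges, and let $X$ be a side with $|X\cap C|\le|C|/2$. Each edge of $H$ leaving $X\cap C$ contributes an edge to the cut, so $\ell\ge h|X\cap C|$. For each $x\in X\cap U$, either $o(x)\in X\cap C$ or the edge from $x$ to $o(x)$ is cut. Hence $|X|\le2|X\cap C|+\ell\le3\ell/h$.
\end{proof}

\begin{lemma}\label{lem:partition}
There is a partition of $V$ such that
\begin{enumerate}
\item[(a)] $\ip{\f}{(\I-\M)\f}\le\delta\norm{\f}^2$ for every $\f$ that is constant on each part, and
\item[(b)] every union of at most two parts misses more than $s$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha=2h/s=2d\delta/n$. Among all partitions of $V$, into any number of parts, choose one that minimizes
\[
\sum_{\{C,C'\}}\bigl(e(C,C')-\alpha|C||C'|\bigr),
\]
where the sum runs over unordered pairs of distinct parts. Neither merging two parts nor splitting one can decrease the sum. Thus, for distinct parts $C,C'$ and every $X\subseteq C$,
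\begin{equation}\label{eq:optimal}
e(C,C')\le\alpha|C||C'|\qquad\text{and}\qquad e(X,C\setminus X)\ge\alpha|X||C\setminus X|.
\end{equation}
If $\f$ is constant on each part, the first inequality gives
\[
\sum_{xy\in E}\bigl(\f(x)-\f(y)\bigr)^2\le\alpha\sum_{\{x,y\}\subseteq V}\bigl(\f(x)-\f(y)\bigr)^2\le\alpha n\norm{\f}^2,
\]
which is (a) by Eq.~\eqref{eq:energy}.

By the second inequality in Eq.~\eqref{eq:optimal}, every part of size at least $s$ induces an $h$-expander. Suppose that one or two parts cover all but at most $s$ vertices. The largest of them, $C_1$, has size at least $(n-s)/2>2s$. Let $C_2$ be the other one if it exists and has size at least $s$, and let $C_2=\emptyset$ otherwise. Then $U=V\setminus(C_1\cup C_2)$ has size at most $2s<|C_1|$.

Delete all edges that meet $U$, and insert $U$ into $G[C_1]$ by Lemma \ref{lem:repair}. All degrees remain at most $d$, and the new graph is $(2,\phi^*)$-clusterable with clusters $C_1\cup U$ and $C_2$. A subdivision changes three edges, so we have changed at most $(d+3)\cdot2s<\epsilon dn$ edges. This contradicts the hypothesis on $G$ and proves (b).
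\end{proof}

The next lemma is the heart of the proof. A line through the origin and the vector $\One$ span at most two dimensions, while the partition supplies three.

\begin{lemma}\label{lem:line}
For every $\w\in\mathbb R^V$, more than $s/2$ vertices $v$ satisfy $\operatorname{dist}(\q_v,\mathbb R\w)>\tau$.
\end{lemma}

\begin{proof}
Let $B$ be the set of these vertices, and suppose that $|B|\le s/2$. In the partition of Lemma \ref{lem:partition}, the parts having more than half of their vertices in $B$ cover at most $s$ vertices. By (b), we can pick three other parts. For $\f$ in the span of their three indicator vectors, let $\g$ be obtained from $\f$ by setting the entries in $B$ to zero. Then $\g$ depends linearly on $\f$, and
\[
\ip{\f}{\g}=\norm{\g}^2\ge\tfrac12\norm{\f}^2.
\]
The space $W=\operatorname{span}(\One,\w)$ has dimension at most $2$, so we can choose $\f\ne0$ with $\M^t\g\perp W$. Scale so that $\norm{\g}=1$, and hence $\norm{\f}^2\le2$.

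For $v\notin B$, the vector $\p_v$ is within distance $\tau$ of $W$. Since $\M^t\g=\sum_{v\notin B}\g(v)\p_v$,
\[
\norm{\M^t\g}=\operatorname{dist}(\M^t\g,W)\le\tau\sum_v|\g(v)|\le\tau\sqrt n=\tfrac13(1-8\delta)^t.
\]
Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\M$ with eigenvalue at least $1-8\delta$. The last display implies $\norm{\Pi\g}\le\frac13$. On the other hand, (a) gives
\[
8\delta\norm{\f-\Pi\f}^2\le\ip{\f}{(\I-\M)\f}\le2\delta,
\]
so $\norm{\f-\Pi\f}\le\frac12$. We arrive at the contradiction
\[
1=\ip{\f}{\g}=\ip{\f}{\Pi\g}+\ip{\f-\Pi\f}{\g}\le\frac{\sqrt2}3+\frac12<1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pairs}
At least $\epsilon^2n^2/144$ ordered pairs $(u,v)$ satisfy $\lmin(\A_{u,v})\ge\tau^2/2$.
\end{lemma}

\begin{proof}
List the vertices in order of nonincreasing $\norm{\q_u}$, and put $r=\lceil s/2\rceil$. Let $u$ be the $i$th vertex, where $i\le r$. By Lemma \ref{lem:line}, at least $r-i+1$ vertices $v$ after $u$ in the list satisfy $\operatorname{dist}(\q_v,\mathbb R\q_u)>\tau$. For each of them $\norm{\q_u}\ge\norm{\q_v}>0$, and
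\[
\lmin(\A_{u,v})\ge\frac{\det\A_{u,v}}{\operatorname{tr}\A_{u,v}}
=\frac{\norm{\q_u}^2\operatorname{dist}(\q_v,\mathbb R\q_u)^2}{\norm{\q_u}^2+\norm{\q_v}^2}\ge\frac{\tau^2}2.
\]
Summing over $i$ and counting both orders gives at least $r(r+1)\ge\epsilon^2n^2/144$ pairs.
\end{proof}

\begin{lemma}\label{lem:soundness}
Part 2 of Theorem \ref{thm:main} holds.
\end{lemma}

\begin{proof}
We have $t\le2a\log n/\phi^2$, and $1-x\ge e^{-2x}$ for $0\le x\le\frac12$. Therefore
\[
\frac{\tau^2}2=\frac{(1-8\delta)^{2t}}{18n}\ge\frac{e^{-32\delta t}}{18n}\ge\frac1{18\,n^{1+1152a\mu}}>12\xi=\Lambda+2\xi.
\]
Consider an accurate round that picks one of the pairs from Lemma \ref{lem:pairs}. If it passes the norm test, then $m_{u,v}\le\sigma$, so Proposition \ref{prop:weyl} gives $\lmin(\tilde\A)\ge\tau^2/2-2\xi>\Lambda$. Such a round therefore always rejects. By Lemmas \ref{lem:accurate} and \ref{lem:pairs}, each round rejects with probability at least $(1-3\eta)\epsilon^2/144\ge\epsilon^2/200$. The rounds are independent, so $G$ is accepted with probability at most $e^{-\epsilon^2R/200}\le e^{-2}<\frac13$.
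\end{proof}

Each round runs $4N$ walks of length $t$, and $N=O(R^3n^{1/2+2c\mu})$, which gives the stated number of queries. With Lemmas \ref{lem:completeness} and \ref{lem:soundness}, this completes the proof of Theorem \ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{BFRSW} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith, and P.~White. Testing that distributions are close. In \emph{FOCS}, 2000.

\bibitem{CKKMP} A.~Chiplunkar, M.~Kapralov, S.~Khanna, A.~Mousavifar, and Y.~Peres. Testing graph clusterability: algorithms and lower bounds. In \emph{FOCS}, 2018. arXiv:1808.04807.

\bibitem{CPS} A.~Czumaj, P.~Peng, and C.~Sohler. Testing cluster structure of graphs. In \emph{STOC}, 2015. arXiv:1504.03294.

\bibitem{CS} A.~Czumaj and C.~Sohler. Testing expansion in bounded-degree graphs. \emph{Combinatorics, Probability and Computing}, 19, 2010.

\bibitem{GR00} O.~Goldreich and D.~Ron. On testing expansion in bounded-degree graphs. ECCC report TR00-020, 2000.

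\bibitem{GR02} O.~Goldreich and D.~Ron. Property testing in bounded degree graphs. \emph{Algorithmica}, 32, 2002.

\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bulletin of the American Mathematical Society}, 43(4):439--561, 2006.

\bibitem{KS} S.~Kale and C.~Seshadhri. An expansion tester for bounded degree graphs. \emph{SIAM Journal on Computing}, 40, 2011.

\bibitem{LS} B.~Louf and F.~Skerman. Finding large expanders in graphs: from topological minors to induced subgraphs. arXiv:2012.15722.

\bibitem{NS} A.~Nachmias and A.~Shapira. Testing the expansion of a graph. \emph{Information and Computation}, 208, 2010.

\bibitem{PS} P.~Peng and R.~Shen. Testing for a large induced expander: sublinear algorithms and query lower bounds. arXiv:2611.04766, 2026.

\bibitem{ST} S.~Silwal and J.~Tidor. Spectral methods for testing cluster structure of graphs. arXiv:1812.11564, 2018.

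\bibitem{TVN} V.~A. Traag, P.~Van Dooren, and Y.~Nesterov. Narrow scope for resolution-limit-free community detection. \emph{Physical Review E}, 84:016114, 2011.

\bibitem{VGW} N.~Veldt, D.~F. Gleich, and A.~Wirth. Unifying sparsest cut, cluster deletion, and modularity clustering objectives with correlation clustering. arXiv:1712.05825.

\end{thebibliography}
\end{document}
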